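# Design Sequences on Spheres: When Every Block of Samples Can Be a Spherical Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching and distributed learning on $\mathbb S^d$ call for a large spherical design that can be cut into small ones. We show that this is possible at all scales at once. If $d\ge2$ and $\sum_k t_k^d2^{-k}$ is below a constant, there is an infinite sequence on $\mathbb S^d$ in which *every* dyadic block of $2^k$ terms is a quasi-uniform spherical $t_k$-design. The same holds for every smooth positive density. Conversely, a bound on this series is necessary for a generic density. It is also necessary for every density if the design equations are solved nondegenerately, as they are in our construction. In particular, for all $s\le t$ there is a $t$-design with $\mathcal O(t^d)$ points that splits into $s$-designs with $\mathcal O(s^d)$ points each. The proof replaces degree theory by the Komlós and Kadison–Singer theorems.

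## 1. Introduction

Spherical data sets in geodesy, cosmology and graphics are often too large to be fitted in one piece. Scalable algorithms therefore work with parts of the data: a set of kernel centers, a batch, or the samples stored on one machine. When the sampling points can be chosen, spherical designs are attractive because they integrate polynomials exactly with equal weights. A part of a design, however, is in general no longer a design.

Lin, Wang and Zhou [10] sample noisy data on a $t$-design and sketch the kernel estimator with a second, unrelated design of lower strength. In their experiments, taking the first $m$ samples as centers is the worst of three rules, and taking a design is the best. Distributed hyperinterpolation [11] with deterministic nodes likewise needs an exact quadrature on each machine. This suggests the question studied here. *Can samples be placed and ordered so that the first $m$, the next $m$, and all later groups of $m$ are strong designs, for all $m=2^k$ simultaneously? How strong can they be?*

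On the circle the answer is the van der Corput sequence, whose dyadic blocks are regular polygons. Digital sequences in the cube have a similar block structure [16], which can be carried to other domains by recursive equal-volume splitting [1]. Such a transfer gives equidistribution but no polynomial exactness.

On $\mathbb S^d$, Bondarenko, Radchenko and Viazovska constructed single $t$-designs with $\mathcal O(t^d)$ points [2] and made them well separated [3]. Zheng and Zhuang [20] introduced nested designs. Jatoi and Zhuang [8] and Xiao and Zhuang [19] obtained nested designs of optimal order; see [18] for an approximate version. Nesting places *one* small design inside a large one. To our knowledge, it was not known whether optimal-order designs can be *partitioned* into optimal-order designs of much lower strength, even for two levels.

We find that the question is governed by the series
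$$\sum_{k\ge0}t_k^d\,2^{-k},\tag{1.1}$$
where $t_k$ is the strength required of blocks of length $2^k$. The paper makes three contributions. First, smallness of (1.1) suffices for existence, with optimal separation and covering in every block. Second, boundedness of (1.1) is necessary for generic measures and for nondegenerate solutions. Third, we prove a rounding theorem that turns a solution in expectation of a nonlinear system into an exact solution.

Section 2 defines design sequences and relates them to sketching. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Sketching with Design Sequences

### 2.1. Designs and design sequences

Let $d\ge2$ and let $\sigma$ be the normalized surface measure on $\mathbb S^d\subset\mathbb R^{d+1}$. For real $t\ge0$, let $\Pi_t$ be the space of spherical polynomials of degree at most $t$. A *smooth measure* is a probability measure $\nu$ with a positive $C^\infty$ density with respect to $\sigma$. A finite family $X=(x_i)_{i\in B}$ is a *$t$-design for $\nu$* if
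$$\frac1{|B|}\sum_{i\in B}p(x_i)=\int p\,d\nu,\qquad p\in\Pi_t .$$
For $\nu=\sigma$ these are the spherical designs of [6], which have at least $c_dt^d$ points. The mesh norm and the separation radius of $X$ are
$$h_X=\max_x\min_i\operatorname{dist}(x,x_i),\qquad q_X=\tfrac12\min_{i\ne i'}\operatorname{dist}(x_i,x_{i'}),$$
where dist is the geodesic distance. A class of point sets is *quasi-uniform* if both are comparable to $|B|^{-1/d}$.

A *dyadic block* of length $2^k$ is a set $\{b2^k,\dots,(b+1)2^k-1\}$ with $b\in\mathbb N_0$.

**Definition 2.1.** Let $(t_k)_{k\ge0}$ be nonnegative integers. A sequence $(x_i)_{i\ge0}$ in $\mathbb S^d$ is a *$(t_k)$-design sequence for $\nu$* if $(x_i)_{i\in B}$ is a $t_k$-design for $\nu$ for every $k$ and every dyadic block $B$ of length $2^k$.

Let $\mathcal V_K$ be the span of the tuples $(\mathbf 1_B(i)\,p)_{i<2^K}$. Here $B\subset[0,2^K)$ is a dyadic block of some length $2^k$, and $p\in\Pi_{t_k}$ has $\sigma$-mean zero. The design equations for the first $2^K$ points are $\sum_i(F_i(x_i)-\int F_i\,d\nu)=0$ for $F\in\mathcal V_K$. We call the sequence *nondegenerate* if their Jacobian has full rank for every $K$, that is, if
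$$F\longmapsto(\nabla F_i(x_i))_{i<2^K}\quad\text{is injective on }\mathcal V_K .\tag{2.1}$$

### 2.2. Sketching with blocks

Suppose that $y_i=f^*(x_i)+\varepsilon_i$ is observed for $i\in D=[0,2^K)$ along a design sequence for $\sigma$. Let $\phi$ be a positive definite zonal kernel with native norm $\|\cdot\|_\phi$. The estimator of [10] minimizes
$$\frac1{|D|}\sum_{i\in D}(f(x_i)-y_i)^2+\lambda\|f\|_\phi^2\tag{2.2}$$
over the span of the translates of $\phi$ centered at a smaller design. Every dyadic block in $D$ now supplies such centers. Thus the rule "take the first $2^k$ samples" becomes a design sketch, and the columns of the kernel matrix split into $2^{K-k}$ disjoint design sketches.

The blocks also serve for distributed learning. Let $2L\le t_k$, and let $f_B$ minimize (2.2) over $\Pi_L$ with $D$ replaced by $B$. The normal equations have the same matrix for all dyadic blocks of length at least $2^k$. Hence $f_D$ is exactly the mean of the $f_B$ over the blocks of length $2^k$. This holds for every number $2^{K-k}$ of machines, while the whole data set keeps its higher strength $t_K$.

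## 3. Theoretical Behaviors

Our main result is the following sufficient condition.

**Theorem 3.1.** *Let $d\ge2$ and let $\nu$ be a smooth measure on $\mathbb S^d$. There is $c_*\in(0,1)$, depending only on $d$ and $\nu$, with the following property. If*
$$\sum_{k\ge0}t_k^d\,2^{-k}\le c_*,\tag{3.1}$$
*then there is a nondegenerate $(t_k)$-design sequence for $\nu$ such that every dyadic block $X$ of $2^k\ge2$ terms satisfies*
$$q_X\ge c_*2^{-k/d},\qquad h_X\le c_*^{-1}2^{-k/d}.$$

With one nonzero $t_k$ and $\nu=\sigma$, this is the theorem of [3] for cardinalities that are powers of two. With finitely many, it gives the next statement.

**Corollary 3.2.** *Let $1\le s_1\le\dots\le s_J$ be integers, and let $m_j$ be the least power of two with $m_j\ge Js_j^d/c_*$. There is an $s_J$-design for $\nu$ with $m_J$ points that splits into $s_{J-1}$-designs with $m_{J-1}$ points, each of which splits into $s_{J-2}$-designs with $m_{J-2}$ points, and so on. All these designs are quasi-uniform, with constants depending only on $d$ and $\nu$.*

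Indeed, take $t_k=\max\{s_j:m_j=2^k\}$, with $\max\emptyset=0$.

Condition (3.1) excludes $t_k\asymp2^{k/d}$ for all $k$, although infinite nested chains of optimal order exist [19]. The next theorem shows that this is not an artifact of the proof.

The monomials of degree at most one in the last coordinate form a basis of the spherical polynomials. Call $\nu$ *generic* if the integrals of the nonconstant ones are algebraically independent over $\mathbb Q$. The map from smooth measures to any finite set of these moments is continuous and open in the $C^\infty$ topology. Generic measures therefore form a dense $G_\delta$ set.

**Theorem 3.3.** *Let $(x_i)$ be a $(t_k)$-design sequence for a smooth measure $\nu$. If $\nu$ is generic, or if the sequence is nondegenerate, then*
$$\sum_{k\ge0}t_k^d\,2^{-k}\le 2d\cdot d!.$$

Applying the two theorems to a tail of $(t_k)$ gives an exact criterion.

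**Corollary 3.4.** *The series (1.1) converges if and only if every smooth measure admits a sequence whose dyadic blocks of length $2^k$ are $t_k$-designs for all large $k$.*

The measure $\sigma$ is not generic. For $\sigma$ we therefore prove necessity only among nondegenerate sequences. Whether a degenerate sequence can beat (1.1) on $\mathbb S^d$, as the roots of unity do on the circle, remains open.

## 4. Examples

The constant $c_*$ given by the proof is far too small for numerical use, so we illustrate the results by examples.

**Example 1.** For $J=2$ and $\nu=\sigma$, Corollary 3.2 gives, for all $s\le t$, a quasi-uniform $t$-design with at most $C_dt^d$ points that is a disjoint union of quasi-uniform $s$-designs with at most $C_ds^d$ points each. The data set and all sketches in Section 2.2 then have optimal order.

**Example 2.** The factor $J$ in Corollary 3.2 is needed for generic $\nu$. Suppose that such a hierarchy has $J$ distinct dyadic sizes $m_j$. Repeating it periodically and applying Theorem 3.3 gives $m_j\ge Js_j^d/(2d\cdot d!)$ for some $j$.

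**Example 3.** On $\mathbb S^2$ there is a sequence in which every dyadic block of $m\ge16$ terms is a quasi-uniform spherical design of strength
$$\Big\lfloor \frac{c\sqrt m}{\sqrt{\log m}\,\log\log m}\Big\rfloor .$$
If $\log\log m$ is replaced by its square root, no nondegenerate sequence exists.

## 5. Proofs

We build nested partitions of the sphere into cells of equal measure and impose the design equations on *averages over cells*. The points are obtained as the cells shrink. Each subdivision preserves the equations exactly, by the rounding theorem of Section 5.2. That theorem requires every single cell to have little influence on the equations. The series (1.1) bounds this influence (Lemma 5.9).

### 5.1. Preliminaries

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of $L^2(\sigma)$, and $\operatorname{av}_\Omega$, $\operatorname{Var}_\Omega$ for the mean and variance under $\nu$ conditioned on $\Omega$. For $p\in\Pi_t$, the spherical gradient $\nabla p$ has $d+1$ components in $\Pi_{t+1}$. We iterate $\nabla$ componentwise, so that $\Delta p=\operatorname{tr}\nabla^2p$. Bernstein's inequality reads $\|\nabla^jp\|\le C_jt^j\|p\|$ for $t\ge1$.

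Four parameters will be fixed in this order: a large $A$, a small $\eta$, a large $w$, and a small upper bound on $\delta$. Constants $c,C$ depend only on $d$ and $\nu$. Constants $c_A,C_A$ may also depend on $A$ and $\eta$, and $C_w$ may in addition depend on $w$.

The first tool is the solution of the Komlós conjecture by Guo, Fang and Lu. An elementary proof with a larger constant, which would serve equally well, is in [9].

**Lemma 5.1** ([7])**.** *Any finite family of vectors $v_i\in\mathbb R^N$ with $|v_i|\le1$ admits signs with $\|\sum_i\pm v_i\|_\infty\le8$.*

We use it through the rounding argument of [12].

**Lemma 5.2.** *Let $\mathcal A_i$ be finitely many sets, each of at most $b$ vectors of norm at most one, and let $u_i\in\operatorname{conv}\mathcal A_i$. There are $v_i\in\mathcal A_i$ with $\|\sum_i(u_i-v_i)\|_\infty\le16b$.*

*Proof.* Let $b=2$. By approximation we may assume that the weights are dyadic. If they are multiples of $2^{-j}$, change the odd multiples by $\pm2^{-j}$, with signs from Lemma 5.1. This costs at most $16\cdot2^{-j}$ and leaves multiples of $2^{1-j}$. The total cost is at most $16$.

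For general $b$, use this case to merge the weights of two elements of each set, and repeat $b-1$ times. ∎

The second tool is the Kadison–Singer theorem of Marcus, Spielman and Srivastava [13], extended to higher rank by Cohen, Brändén [5] and Bownik. The following is a special case of [4, Theorem 1.5].

**Lemma 5.3.** *Let $T_i$ be finitely many positive semidefinite operators on a Euclidean space, with $\sum_iT_i=I$ and $\operatorname{tr}T_i\le1/100$. The indices can be split into two classes, over each of which $\sum T_i\succeq I/4$.*

We also need two inequalities of Marcinkiewicz–Zygmund type (compare [14]). For a compact set $\Omega$, put
$$|g|_\Omega=\sup\{|g(x)|:\operatorname{dist}(x,\Omega)\le\operatorname{diam}\Omega\}.$$
This increases with $\Omega$, and $|g(x)-g(y)|\le\operatorname{dist}(x,y)|\nabla g|_\Omega$ for $x,y\in\Omega$.

**Lemma 5.4.** *Let $\Omega_1,\dots,\Omega_n$ be compact sets covering $\mathbb S^d$, with $\nu(\Omega_i)=1/n$ and $\operatorname{diam}\Omega_i\le Ch$, where $h=n^{-1/d}$. For $t\ge1$ and $g\in\Pi_t$,*
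$$\sum_i|g|_{\Omega_i}^2\le C(n+t^d)\|g\|^2.\tag{5.1}$$
*If moreover $th\le c$, then*
$$nh^2\|\nabla g\|^2\le C\sum_i\operatorname{Var}_{\Omega_i}g.\tag{5.2}$$

*Proof.* Let $r=\min(h,1/t)$. Sobolev's inequality on the cap $B(y,r)$ gives
$$|g(y)|^2\le Cr^{-d}\sum_{j=0}^dr^{2j}\int_{B(y,r)}|\nabla^jg|^2d\sigma .$$
The caps around the points where the $|g|_{\Omega_i}$ are attained have bounded overlap, by comparison of measures. Summing and applying Bernstein's inequality gives (5.1).

Let $y_i$ maximize $|\nabla g|$ on $\Omega_i$. In normal coordinates at $y_i$, the conditional measure on $\Omega_i$ has density at most $Ch^{-d}$ on a ball of radius $Ch$. A slab of width $ch$ thus carries at most half of its mass. So the linear part of $g$ has variance at least $ch^2|\nabla g(y_i)|^2$, and Taylor's formula gives
$$h^2|\nabla g(y_i)|^2\le C\operatorname{Var}_{\Omega_i}g+Ch^4|\nabla^2g|^2_{\Omega_i}.$$
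The left sides sum to at least $cnh^2\|\nabla g\|^2$. By (5.1), the last terms sum to at most $C(th)^2nh^2\|\nabla g\|^2$, which is absorbed. ∎

### 5.2. Exact rounding

The next result says that a sum of many small nonlinear terms attains its expectation exactly.

**Proposition 5.5.** *Let $\Gamma$ be a set of $M$ elements, and give $\Theta=\Gamma\times[0,1]^q$ the uniform probability measure. There is $\epsilon=\epsilon(M,q)>0$ with the following property.*

*Let $H$ be a Euclidean space and let $f_U:\Theta\to H$ be $C^1$ maps, indexed by the disjoint union of two finite classes $\mathcal U_1,\mathcal U_2$. Suppose that $|f_U|\le\epsilon$ and $|\partial_\alpha f_U|\le\epsilon$. Suppose also that, for $a=1,2$ and all choices of $\xi_U\in\Gamma$,*
$$\sum_{U\in\mathcal U_a}\sum_{\alpha=1}^q\inf_\theta\,\langle\partial_\alpha f_U(\xi_U,\theta),F\rangle^2\ge|F|^2,\qquad F\in H.\tag{5.3}$$
*Then there are $\omega_U\in\Theta$ with $\sum_Uf_U(\omega_U)=\sum_U\mathbb Ef_U$.*

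*Proof.* Consider the tree with root $\Theta$ whose nodes of generation $j\ge1$ are the sets $\{\xi\}\times Q$, with $Q$ a closed dyadic cube of side $2^{-j}$. Each node has at most $b=M2^q$ children, all of equal measure. Let $\bar f_U(N)$ be the mean of $f_U$ on the node $N$.

Suppose that each $U$ is assigned a node $N_U$. For a child $N'$ of $N_U$, put $v_{U,N'}=\bar f_U(N')-\bar f_U(N_U)$. Then $\sum_{N'}v_{U,N'}=0$, and $|v_{U,N'}|\le2q\epsilon2^{-j}$ if $N_U$ has generation $j$.

For two children adjacent in direction $\alpha$, the means of $\langle f_U,F\rangle$ differ by $2^{-j-1}$ times a value of $\langle\partial_\alpha f_U,F\rangle$. Hence, if all nodes of a class have generation $j$, (5.3) gives for that class
$$\sum_{U,N'}\langle v_{U,N'},F\rangle^2\ge\frac{4^{-j}}{8q}|F|^2.$$
The map $Tu=\sum u_{U,N'}v_{U,N'}$ of that class therefore has a linear right inverse $T^+$ of Euclidean norm at most $\sqrt{8q}\,2^j$.

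We maintain an identity
$$\sum_U\mathbb Ef_U=\sum_U\bar f_U(N_U)+\sum_{U\text{ active}}\sum_{N'}\pi_{U,N'}v_{U,N'}.\tag{5.4}$$
One class is active. Its nodes have a common generation $j$, and each $\pi_{U,\cdot}$ is a probability vector. The nodes of the other, passive, class have a common generation $j$ or $j+1$. Initially all nodes are the root and the weights are uniform.

Let $T^+$ belong to the passive class. For active $U$ we have $|T^+v_{U,N'}|\le4q\sqrt{8q}\,\epsilon$. If $\epsilon$ is small, Lemma 5.2 selects children $N_U'$ such that
$$u=T^+\sum_{U\text{ active}}\Big(\sum_{N'}\pi_{U,N'}v_{U,N'}-v_{U,N'_U}\Big)$$
satisfies $\|u\|_\infty\le1/(2b)$.

Replace each active node by $N'_U$. For each passive $U$, define $\pi_{U,N'}$ as the uniform weight plus $u_{U,N'}$ minus the mean of $u_{U,\cdot}$. These are probability vectors, and (5.4) now holds with the roles of the classes exchanged.

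Repeat this indefinitely. The nodes shrink to points $\omega_U$, and the last sum in (5.4) tends to zero. ∎

### 5.3. Subdivision of cells

Let $A\ge64$ be a power of $4$, and put $M=A^d$, $R=\sqrt M$ and $\Gamma=\mathbb Z_R^2$. A *brick* is a compact set
$$E=\{y\in\mathbb R^d:\ f_a^-(y)\le y_a\le f_a^+(y),\ a=1,\dots,d\},$$
where the $f_a^\pm$ are $\eta$-Lipschitz and the bounding box $Q$ of $E$ has positive sides with ratios at most $3$. Let $L$ be the longest side of $Q$.

Since $E$ touches every face of $Q$, it contains the box $Q^-$ obtained by moving each face inward by $\eta\sqrt d\,L$. For small $\eta$, its volume is therefore comparable to $L^d$, with constants depending only on $d$. It is also the closure of its interior, because all defining inequalities become strict when a point moves slightly toward the center of $Q$.

Halving a longest side $\log_2M$ times divides $Q$ into a grid of $M$ congruent boxes with side ratios at most $2$. The number $k_a$ of boxes in direction $a$ is a power of two in $[A/6,6A]$, and so is divisible by $\sqrt A$. Label the boxes $Q_\gamma$, $\gamma=(\gamma_1,\gamma_2)\in\Gamma$, so that those with the same $\gamma_1$ form a $\sqrt A\times\dots\times\sqrt A$ array. Write $\gamma\sim\gamma'$ if the boxes share a face.

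**Lemma 5.6.** *Let $\eta$ be small in terms of $A$. Every brick $E$ is the union of bricks $E_\gamma(\theta)$, $\gamma\in\Gamma$, each with $1/M$ of its volume, depending on $\theta\in[0,1]^{d^2M}$ as follows.*

1. *$E_\gamma(\theta)$ lies in the concentric double of $Q_\gamma$.*
2. *Each adjacent pair $\gamma\sim\gamma'$ has $d$ parameters $\theta_\alpha$ of its own, and vectors $v_\alpha$ with $c_A|\zeta|^2\le\sum_\alpha(v_\alpha\cdot\zeta)^2\le C_A|\zeta|^2$ for $\zeta\in\mathbb R^d$. The remaining parameters have no effect.*
3. *For $C^1$ functions $(\varphi_\beta)_{\beta\in\Gamma}$, the sum of the Lebesgue means of $\varphi_\beta$ over $E_\beta(\theta)$ is $C^1$ in $\theta$. Its derivative in a parameter $\theta_\alpha$ of the pair $\gamma\sim\gamma'$ equals $L\,v_\alpha\cdot\nabla(\varphi_\gamma-\varphi_{\gamma'})(y)$ for some $y\in E$.*

*Proof.* Cut $E$ into $k_1$ pieces of equal volume by hyperplanes normal to $e_1$. Cut each piece into $k_2$ pieces of equal volume by hyperplanes normal to $e_2$, and so on. Since $Q\setminus E$ has volume at most $C\eta L^d$, each cut is within $C'\eta L$ of the corresponding grid hyperplane, where $C'$ depends only on $d$ and $A$. For small $\eta$, two pieces with $\gamma\sim\gamma'$ thus contain the two halves of a ball of radius $cL/A$ centered on their common cut. These balls can be taken disjoint.

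We deform the cut inside each ball. Fix $d$ disjoint balls of radius $3$ in $\mathbb R^{d-1}$, with centers $o_1,\dots,o_d$, and let $\chi(y)=(1-|y|)_+$. Fix a compactly supported Lipschitz function $\psi$ that vanishes on the first $d-1$ balls, equals $y_1$ on the last, and has integral $-d\int\chi$. Put $e'_\alpha=e_\alpha$ for $\alpha<d$ and $e'_d=e_1$, and define
$$\psi_\theta(y)=\psi(y)+\sum_{\alpha=1}^d\chi(y-o_\alpha-\theta_\alpha e'_\alpha).$$

In coordinates centered at the ball, replace the cut by the graph of $\eta^3L\,\psi_\theta(\cdot/(\eta L))$. This function has integral zero, support of diameter at most $C\eta L$, and Lipschitz constant at most $C\eta^2\le\eta$. The volumes are unchanged. Maxima and minima of $\eta$-Lipschitz functions are $\eta$-Lipschitz, and the bounding boxes are close to the grid boxes. Hence the pieces are bricks and satisfy part 1.

The $\alpha$th bump transfers a connected region from one piece to the other. Its volume is a fixed multiple of $\eta^{d+2}L^d$. Since $\psi$ is affine under the bump, varying $\theta_\alpha$ translates this region rigidly. The velocity is $\eta L(e_\alpha,0)$ for $\alpha<d$ and $\eta L(e_1,\eta^2)$ for $\alpha=d$. These vectors form a basis of $\mathbb R^d$. Parts 2 and 3 follow by differentiating under the integral and using the mean value theorem. ∎

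We fix such an $\eta\le1/A$ and move to the sphere. Radial projection of the facets of a cube gives $2d+2$ patches. By adding bumps to the density of $\sigma$, choose a smooth measure for which their masses are dyadic rationals. Moser's theorem [15] provides a diffeomorphism of $\mathbb S^d$ carrying any smooth measure to any other. So $\mathbb S^d$ is tiled by smoothly embedded cubes of dyadic $\nu$-mass.

On each cube, the triangular map given by successive conditional distribution functions makes the density constant. Now slice the cubes into slabs of equal mass and rescale. We obtain a power of two $n_0$ and smooth embeddings
$$\Phi_i:[0,1]^d\to\mathbb S^d,\qquad0\le i<n_0 .$$
Their images $\Omega_{0,i}$ cover the sphere, and $\Phi_i$ carries Lebesgue measure to $n_0\nu|_{\Omega_{0,i}}$. These maps are bi-Lipschitz and depend only on $\nu$.

A *cell* is the image of a brick under some $\Phi_i$. Its *children* are the images of the pieces in Lemma 5.6.

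### 5.4. Representation of the design equations

Put
$$n_s=n_0M^s,\qquad h_s=n_s^{-1/d},\qquad\tau_s=A^{-2}h_s^{-1},$$
with $A$ so large that $\tau_0<1$. For $j\ge1$, *band $j$* is the span of the spherical harmonics with degree in $(\tau_{j-1},\tau_j]$. For an integer $w\ge2$ and $r\ge1$, let $W_r$ be the sum of the bands $(r-1)w<j\le rw$.

We now decide on which blocks $W_r$ must be integrated exactly. By enlarging the $t_k$ we may assume that they are unbounded and that $\sum t_k^d2^{-k}\le2c_*$. Let $k(r)$ be the least $k$ with $t_k>\tau_{(r-1)w}$. Let $g_r'$ be the largest integer with $n_0M^{rw+g'_r}\le2^{k(r)}$. Then
$$M^{-g_r'}\le M^{w+3}\tau_{(r-1)w}^d2^{-k(r)}.$$
For fixed $k$, the numbers $\tau^d_{(r-1)w}$ with $k(r)=k$ sum to at most $2t_k^d$. Define
$$g_r=\min_{j\ge r}(g_j'+j-r),\qquad \ell_r=rw+g_r .$$
It follows that
$$\ell_{r+1}-\ell_r\ge w-1,\qquad n_{\ell_r}\le2^{k(r)},\qquad \delta:=\sum_rM^{-g_r}\le8M^{w+3}c_*.\tag{5.5}$$
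Choosing $c_*$ last makes $\delta$ as small as we wish. The integer $g_*=\min_rg_r$ is then large, since $A^{-g_*}\le\delta^{1/d}$.

Call a dyadic block of length $n_s$ an *$s$-block*. Let $V_\ell$ be the space of tuples $F=(F_i)_{i<n_\ell}$ with
$$F_i=\sum_{r:\,\ell_r\le\ell}F_{i,r},$$
where $F_{i,r}\in W_r$ is constant in $i$ on each $\ell_r$-block.

Identify $\Gamma$ with $\{0,\dots,M-1\}$ in any fixed way. A *tower of height $\ell$* is a family of cells $\Omega_{s,i}$, with $0\le s\le\ell$ and $0\le i<n_s$, such that the children of $\Omega_{s-1,i}$ are
$$\Omega_{s,i}^m:=\Omega_{s,i+mn_{s-1}},\qquad m\in\Gamma,$$
in some order and for some value of $\theta$. The cells of stage $s$ cover the sphere and have measure $1/n_s$ and diameter at most $Ch_s$. We extend $i\mapsto\Omega_{s,i}$ to $\mathbb N_0$ with period $n_s$. Then $\Omega_{s,i}\subset\Omega_{s-1,i}$ for all $i$.

A *transversal of stage $\ell$* is a choice of points $x_i\in\Omega_{\ell,i}$, $i<n_\ell$. Its restriction to an $s$-block is a transversal of stage $s$. We write
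$$[F]_x^2=\sum_{i<n_\ell}|\nabla F_i(x_i)|^2 .$$

The tower is *mixing* if for each $1\le s\le\ell$ there are a transversal $z$ of stage $s-1$ and a partition $S_1\cup S_2$ of $[0,n_{s-1})$ such that, for $a=1,2$:

- **(M1)** $\sum_{i\in S_a}|\nabla F_i(z_i)|^2\ge\frac14[F]_z^2$ for all $F\in V_{s-1}$.
- **(M2)** For $i\in S_a$, the union of the $\Omega_{s,i}^m$ over all $m=(m_1,m_2)$ with a given $m_a$ has diameter at most $CA^{-1/2}h_{s-1}$.

The purpose of mixing is to prevent a polynomial of high degree from imitating, on each block, a polynomial of low degree.

### 5.5. Stability estimates

In this subsection a mixing tower of height $\ell$ is given. No constant depends on $\ell$.

**Lemma 5.7.** *Let $A$ be large and $1\le s\le\ell$. For all points $x_i^m\in\Omega_{s,i}^m$, all $F^m\in V_{s-1}$ and all $p\in\Pi_{\tau_s}$,*
$$n_s\|\Delta p\|^2\le C\sum_{i<n_{s-1}}\sum_{m\in\Gamma}\Big(h_{s-1}^{-2}|\nabla(F_i^m+p)(x_i^m)|^2+|\nabla^2F_i^m|^2_{\Omega_{s-1,i}}\Big).$$

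*Proof.* We may assume $\tau_s\ge1$. Write $n=n_{s-1}$, $h=h_{s-1}$ and $\Omega_i=\Omega_{s-1,i}$. Let $u_i^m$ be the mean of $\nabla p$ over the union in (M2) determined by $i$ and $m$. Put
$$v_i^m=\nabla F_i^m(z_i),\qquad e^m=u^m+v^m,$$
where $u^m,v^m,e^m$ are regarded as vectors indexed by $i$.

If $m_a=m'_a$, then $u^m=u^{m'}$ on $S_a$. So (M1) gives $|v^m-v^{m'}|\le2|e^m-e^{m'}|$, and therefore $|u^m-u^{m'}|\le3|e^m-e^{m'}|$. Joining arbitrary $m,m'$ through $(m_1,m_2')$ and averaging, we get
$$M^{-2}\sum_{m,m'}|u^m-u^{m'}|^2\le144\,M^{-1}\sum_m|e^m|^2.$$

Split each variance into its parts between and within the unions in (M2). This gives
$$\sum_i\operatorname{Var}_{\Omega_i}\nabla p\le CM^{-1}\sum_m|e^m|^2+CA^{-1}h^2\sum_i|\nabla^2p|_{\Omega_i}^2 .$$
Also by (M2),
$$|e_i^m|\le|\nabla(F_i^m+p)(x_i^m)|+Ch|\nabla^2F_i^m|_{\Omega_i}+CA^{-1/2}h|\nabla^2p|_{\Omega_i}.$$

Since $\tau_sh=1/A$, (5.2) bounds the sum of the variances below by $cnh^2\|\nabla^2p\|^2$. By (5.1), the terms containing $\nabla^2p$ contribute at most $CA^{-1}nh^2\|\nabla^2p\|^2$. They are absorbed for large $A$. Finally use $|\Delta p|\le C|\nabla^2p|$ and $n_s=Mn$. ∎

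Suppose that $V_\ell\ne0$. Let $s_*=rw$, where $r$ is the largest index with $\ell_r\le\ell$. Then $\tau_{s_*}\ge1$, and
$$h_\ell\le\tau_{s_*}h_\ell\le A^{-g_*}\le\delta^{1/d}.\tag{5.6}$$
For $F\in V_\ell$, let $F^{(j)}$ be its component in band $j$, and put
$$F^{\le s}=\sum_{j\le s}F^{(j)},\qquad N_j(F)^2=\sum_{i<n_\ell}\|\nabla F_i^{(j)}\|^2 .$$

**Lemma 5.8.** *There is $\rho\in[1/2,1)$, depending only on $d,\nu,A$, such that the following holds for small $\delta$. For every transversal $x$ of stage $\ell$ and every $F\in V_\ell$,*
$$N_j(F)\le C_A(\rho A)^{s_*-j}[F]_x,\qquad1\le j\le s_*,\tag{5.7}$$
$$h_\ell^2\sum_{i<n_\ell}|\nabla^2F_i|^2_{\Omega_{\ell,i}}\le C_A\delta^{2/d}[F]_x^2.\tag{5.8}$$
*In particular, $[\cdot]_x$ is a norm on $V_\ell$.*

*Proof.* Put $a_j=\tau_jN_j(F)$ and $b_j=\tau_j[F^{\le j}]_x$. The tuple $F^{(j)}$ is constant on $\ell(j)$-blocks, where $\ell(j)=\ell_{\lceil j/w\rceil}\ge j+g_*$. Applying (5.1) and Bernstein's inequality on each such block gives
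$$[F^{(j)}]_x\le CN_j(F),\qquad\sum_{i<n_\ell}|\nabla^2F_i^{(j)}|^2_{\Omega_{s,i}}\le Ca_j^2\quad(\ell(j)\le s\le\ell).\tag{5.9}$$

Fix $1\le s\le s_*$. On each $s$-block, split $F^{\le s}$ into two parts. The bands with $\ell(j)\ge s$ give one polynomial $p\in\Pi_{\tau_s}$. The other bands have $j\le s-g_*$, and they give an element of $V_{s-1}$ on each $(s-1)$-block.

Different bands are orthogonal, and $\|\Delta p_j\|\ge\tau_{j-1}\|\nabla p_j\|$ for $p_j$ in band $j$. Sum Lemma 5.7 over the $s$-blocks and use (5.9). After adding the terms $a_j^2$ with $\ell(j)<s$ to both sides, we obtain
$$\sum_{j\le s}a_j^2\le C_Ab_s^2+C_A\Big(\sum_{j\le s-g_*}a_j\Big)^2.$$

By (5.9) we also have, for $j\le s$,
$$b_j\le A^{j-s}b_s+C\sum_{j<j'\le s}A^{j-j'}a_{j'}.$$
Young's inequality then shows that $\Sigma_s=\sum_{j\le s}(a_j^2+b_j^2)$ satisfies
$$\Sigma_s\le\kappa b_s^2+\kappa\Big(\sum_{j\le s-g_*}\Sigma_j^{1/2}\Big)^2,\tag{5.10}$$
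where $\kappa\ge1$ depends only on $d,\nu,A$.

We finish by hole filling, in the manner of Widman [17]. Let $\rho^2=1-1/(2\kappa)$, and take $\delta$ so small that $\kappa\rho^{2g_*-2}(1-\rho)^{-2}\le1/2$. We claim that $\Sigma_s\le2\kappa b_s^2$ for all $s\le s_*$.

If this holds for all $j<s$, then $\Sigma_{j-1}\le\Sigma_j-b_j^2\le\rho^2\Sigma_j$ for those $j$. Hence $\Sigma_j\le\rho^{2(s-1-j)}\Sigma_s$ for $j<s$. The last term of (5.10) is then at most $\Sigma_s/2$, which proves the claim by induction.

Consequently,
$$a_j\le\Sigma_j^{1/2}\le\sqrt{2\kappa}\,\rho^{s_*-j}\tau_{s_*}[F]_x .$$
This is (5.7). Summing over $j$ and using (5.9) and (5.6) gives (5.8). ∎

The gain $\rho<1$ is what makes the next proof work for $d=2$.

**Lemma 5.9.** *If $w$ is large and $\delta$ is small, then for every transversal $x$ of stage $\ell$,*
$$|\nabla F_i(x_i)|^2\le C_w\,\delta\,[F]_x^2,\qquad F\in V_\ell,\quad i<n_\ell .$$

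*Proof.* We work in $(\mathbb R^{d+1})^{n_\ell}$. For $r\ge1$ with $\ell_r\le\ell$, let $P_r$ be the orthogonal projection onto
$$\{(\nabla F_i(x_i))_i:\ F\in V_\ell,\ F=F^{\le rw}\}.$$
Put $P_0=0$ and $\ell_0=0$. These subspaces increase with $r$, and the $r$th is an orthogonal sum over the $\ell_r$-blocks.

Let $e$ be a unit vector supported at one index, and let $B_r$ be the $\ell_r$-block containing that index. Then $P_re$ and $y_r=(P_r-P_{r-1})e$ are supported in $B_r$. The $y_r$ are orthogonal, so it suffices to prove $\sum_r|y_r|^2\le C_w\delta$.

On $B_r$, write $y_r=(\nabla G_i(x_i))_i$ with $G\in V_{\ell_r}$. The component of $G$ in $W_r$ is a single polynomial $p$. Applying (5.7) at stage $\ell_r$ to the top $w$ bands gives
$$n_{\ell_r}^{1/2}\|\nabla p\|\le C_A(\rho A)^w|y_r|.\tag{5.11}$$

Let $u=(\mathbf 1_{B_r}(i)\nabla p(x_i))_i$. The vector $y_r-u$ lies in the range of $P_{r-1}$, so
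$$|y_r|^2=\langle e-P_{r-1}e,y_r\rangle=\langle e-P_{r-1}e,u\rangle .$$
Let $j_0$ be the largest $j<r$ with $\ell_j\le rw$, and write
$$e-P_{r-1}e=(e-P_{j_0}e)-\sum_{j_0<j<r}y_j .$$
The first term has norm at most one and is supported in $B_{j_0}$. By (5.1), the restriction of $u$ to $B_j$ has norm at most $C(n_{\ell_j}+n_{rw})^{1/2}\|\nabla p\|$. Together with (5.11), this yields
$$|y_r|\le C_A(\rho A)^w\Big(M^{-g_r/2}+\sum_{1\le j<r}M^{-(\ell_r-\ell_j)/2}|y_j|\Big).$$

By (5.5) and $d\ge2$, we have $M^{-(\ell_r-\ell_j)/2}\le A^{-(w-1)(r-j)}$. The terms containing $|y_j|$ are thus dominated by a convolution whose kernel has sum at most $2AC_A\rho^w$. Since $C_A$ and $\rho$ do not depend on $w$, we can fix $w$ so that this is at most $1/2$. Young's inequality now gives
$$\sum_r|y_r|^2\le C_w\sum_rM^{-g_r}\le C_w\delta .\qquad∎$$

### 5.6. Proof of Theorem 3.1

The following proposition is the inductive step.

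**Proposition 5.10.** *Let $\delta$ be small. Consider a mixing tower of height $\ell$ and a matching on $[0,n_\ell)$, that is, a family of disjoint pairs. The tower extends to a mixing tower of height $\ell+1$ such that, for every $m\in\Gamma$,*
$$\sum_{i<n_\ell}\operatorname{av}_{\Omega^m_{\ell+1,i}}F_i=\sum_{i<n_\ell}\operatorname{av}_{\Omega_{\ell,i}}F_i\qquad\text{for }F\in V_\ell,\tag{5.12}$$
$$\operatorname{dist}(\Omega^m_{\ell+1,i},\Omega^m_{\ell+1,i'})\ge h_{\ell+1}\qquad\text{for matched }i,i'.\tag{5.13}$$

*Proof.* Write $h=h_\ell$ and $\Omega_i=\Omega_{\ell,i}$. The children of each cell carry the labels $\gamma\in\Gamma$ of Lemma 5.6.

*Step 1: labels.* Let $i,i'$ be matched, and let $\Omega_i=\Phi(E)$, where $E$ has bounding box $Q$. Call $(\gamma,\gamma')$ close if, for some parameters, child $\gamma$ of $\Omega_i$ and child $\gamma'$ of $\Omega_{i'}$ are at distance less than $h_{\ell+1}$.

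Cells of one stage are closures of their interiors and meet in null sets. Hence $\Omega_{i'}$ misses $\Phi(\operatorname{int}Q^-)$. In a close pair, $Q_\gamma$ must therefore lie within $CL/A$ of $\partial Q$. There are at most $CM/A$ such labels, and each is close to at most $C$ labels $\gamma'$.

For large $A$, some element of $\Gamma$ is thus not of the form $\gamma'-\gamma$ with $(\gamma,\gamma')$ close. After translating the labels of $\Omega_{i'}$, children with equal labels are never close. The translation preserves the grouping of the labels by their first coordinate.

*Step 2: two classes.* A *unit* is a matched pair or an unmatched index. Fix a transversal $z$ of stage $\ell$, and give $V_\ell$ the Euclidean norm $[\cdot]_z$. The quadratic forms $\sum_{i\in U}|\nabla F_i(z_i)|^2$ of the units $U$ sum to the identity. By Lemma 5.9, each has trace at most $C_w\delta$. Lemma 5.3 splits the units into classes $\mathcal U_1,\mathcal U_2$ whose unions $S_1,S_2$ satisfy (M1).

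Give each unit $U$ a shift $\xi\in\Gamma$ and a vector $\theta\in[0,1]^{2d^2M}$ containing the parameters of its cells. For $i\in U$, let $\Omega^m_{\ell+1,i}$ be the child with label
$$(m_1,m_2)+\xi\quad\text{if }U\in\mathcal U_1,\qquad\qquad(m_2,m_1)+\xi\quad\text{if }U\in\mathcal U_2.$$
Then (M2) and (5.13) hold for all choices of shifts and parameters. If $V_\ell=0$, we are done.

*Step 3: the maps to be rounded.* Let
$$H=\Big\{F=(F^m)_{m\in\Gamma}\in V_\ell^M:\ \sum_mF^m=0\Big\},\qquad|F|^2=\sum_m[F^m]_z^2 .$$
Define $f_U(\xi,\theta)\in H$ by
$$\langle f_U,F\rangle=\sum_{i\in U}\sum_m\operatorname{av}_{\Omega^m_{\ell+1,i}}F_i^m .$$
As $\xi$ varies, each $m$ receives each child once. The mean of $\langle f_U,F\rangle$ is therefore $\sum_{i\in U}\operatorname{av}_{\Omega_i}\sum_mF_i^m=0$. Thus $\mathbb Ef_U=0$.

Lemma 5.9 and (5.8) give
$$|\nabla F_i^m|_{\Omega_i}\le|\nabla F_i^m(z_i)|+Ch|\nabla^2F_i^m|_{\Omega_i}\le C_w\delta^{1/d}|F|.$$
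We bound $f_U$ by subtracting $\sum_mF_i^m(z_i)=0$, and its derivatives by Lemma 5.6. The result is
$$|f_U|,\ |\partial_\alpha f_U|\le C_w\delta^{1/d}h.\tag{5.14}$$

*Step 4: the lower bound.* Let $\Omega_i=\Phi(E)$. On $E$, the gradient of $F_i^m\circ\Phi$ differs from its value at $\Phi^{-1}(z_i)$ by at most
$$o_i^m=Ch\big(|\nabla^2F_i^m|_{\Omega_i}+|\nabla F_i^m(z_i)|\big).$$
By (5.8) and (5.6), $\sum_{i,m}(o_i^m)^2\le C_A\delta^{2/d}|F|^2$.

Fix the shifts, and suppose that $m,m'$ receive adjacent children of $\Omega_i$. By Lemma 5.6, the $d$ parameters of this pair satisfy
$$\sum_\alpha\inf_\theta\langle\partial_\alpha f_U,F\rangle^2\ge c_Ah^2|\nabla F_i^m(z_i)-\nabla F_i^{m'}(z_i)|^2-C_Ah^2\big((o_i^m)^2+(o_i^{m'})^2\big).$$
The adjacency graph is connected and has $M$ vertices, and $\sum_m\nabla F_i^m(z_i)=0$. So the squared differences, summed over adjacent pairs, are at least $c_A\sum_m|\nabla F_i^m(z_i)|^2$. Summing over $i\in S_a$ and using (M1), we obtain
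$$\sum_{U\in\mathcal U_a}\sum_\alpha\inf_\theta\langle\partial_\alpha f_U,F\rangle^2\ge(c_A-C_A\delta^{2/d})h^2|F|^2.\tag{5.15}$$

For small $\delta$, (5.14) and (5.15) show that a fixed multiple of $f_U/h$ satisfies the hypotheses of Proposition 5.5. Hence there are shifts and parameters with $\sum_Uf_U=0$.

Testing with $F^m=G$, $F^{m'}=-G$ and all other entries zero, where $G\in V_\ell$, shows that the left side of (5.12) does not depend on $m$. Its mean over $m$ is the right side. ∎

*Proof of Theorem 3.1.* At stage $s$, join two distinct indices in $[0,n_s)$ if their cells are at distance less than $h_s$. This graph has bounded degree. Its edges therefore split into $\Lambda$ matchings, numbered $0,\dots,\Lambda-1$, where $\Lambda$ depends only on $d$ and $\nu$.

Starting from the cells $\Omega_{0,i}$, apply Proposition 5.10 repeatedly. At height $\ell=s+e$, where $\Lambda\mid s$ and $0\le e<\Lambda$, use the $e$th matching of stage $s$, copied into every $s$-block. For each $i\ge0$, the compact sets $\Omega_{\ell,i}$ decrease to a point $x_i$.

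*Exactness.* Let $B$ be an $\ell_r$-block and $p\in W_r$. The identity
$$\sum_{i\in B}\operatorname{av}_{\Omega_{\ell,i}}p=|B|\int p\,d\nu$$
holds for $\ell=\ell_r$, because those cells tile the sphere. By (5.12) and periodicity, it persists for all such $B$ and all $\ell\ge\ell_r$. In the limit, $(x_i)_{i\in B}$ integrates $W_r$ exactly.

A spherical harmonic of degree between $1$ and $t_k$ lies in some $W_r$ with $k(r)\le k$. By (5.5), a dyadic block of length $2^k$ is then a union of $\ell_r$-blocks. Hence it is a $t_k$-design.

*Nondegeneracy.* The same observation shows that $\mathcal V_K$, extended by zero, lies in $V_\ell$ for large $\ell$. The points $x_i$ form a transversal of every stage, so Lemma 5.8 gives (2.1).

*Covering.* A dyadic block of length $2^k\ge n_0$ contains an $s$-block with $n_s>2^k/M$. It has a point in every cell of stage $s$, so its mesh norm is at most $C_A2^{-k/d}$. For $2^k<n_0$ this bound is trivial.

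*Separation.* A dyadic block of length $2^k$ lies in an $s$-block with $\Lambda\mid s$ and $n_s\le n_0M^\Lambda2^k$. Let $i\ne i'$ belong to it. If their residues modulo $n_s$ are not joined, then $\operatorname{dist}(x_i,x_{i'})\ge h_s$. If they are joined in the $e$th matching, then (5.13) gives $\operatorname{dist}(x_i,x_{i'})\ge h_{s+e+1}$. Both bounds are at least $c_A2^{-k/d}$.

Decreasing $c_*$ if necessary completes the proof. ∎

### 5.7. Proof of Theorem 3.3

A union of $t$-designs is a $t$-design. Replacing $t_k$ by $\max_{j\le k}t_j$ therefore changes neither the design property nor the spaces $\mathcal V_K$, and we may assume that $(t_k)$ is nondecreasing. Put $Z_{-1}=1$ and
$$Z_k=\dim\Pi_{t_k}=\binom{t_k+d}{d}+\binom{t_k+d-1}{d}\ge1+\frac{t_k^d}{d!}.$$
Since $\sum_k2^{-k}(Z_k-1)=2\sum_k2^{-k}(Z_k-Z_{k-1})$, it suffices to prove
$$\sum_{k=0}^K2^{-k}(Z_k-Z_{k-1})\le d\qquad\text{for all }K.\tag{5.16}$$

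Suppose first that the sequence is nondegenerate. Decomposing by harmonic degree gives
$$\dim\mathcal V_K=\sum_{k\le K}2^{K-k}(Z_k-Z_{k-1}).$$
By (2.1), this space injects into a product of $2^K$ tangent spaces of dimension $d$. This proves (5.16).

Now suppose that $\nu$ is generic. Let $\mathbb F_k$ be the field generated over $\mathbb Q$ by the moments of the basis monomials of degree at most $t_k$, and let $\mathbb F_{-1}=\mathbb Q$. Then $\mathbb F_k$ has transcendence degree $Z_k-Z_{k-1}$ over $\mathbb F_{k-1}$. Write $\mathbb F(B)$ for the field obtained from $\mathbb F$ by adjoining the coordinates of the points $x_i$, $i\in B$. Let $\vartheta_k$ be the largest transcendence degree of $\mathbb F_k(B)$ over $\mathbb F_k$ among the dyadic blocks $B$ of length $2^k$.

For such a block, the design equations give $\mathbb F_k\subset\mathbb F_{k-1}(B)$, and so $\mathbb F_k(B)=\mathbb F_{k-1}(B)$. If $k\ge1$, splitting $B$ into halves shows that this field has transcendence degree at most $2\vartheta_{k-1}$ over $\mathbb F_{k-1}$. If $k=0$, the degree is at most $d$. Additivity of transcendence degree gives
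$$\vartheta_0\le d-(Z_0-Z_{-1}),\qquad\vartheta_k\le2\vartheta_{k-1}-(Z_k-Z_{k-1}).$$
Divide by $2^k$, sum over $k\le K$, and use $\vartheta_K\ge0$. This proves (5.16). ∎
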